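\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Me}{M_{\rm eff}}
\newcommand{\tm}{\theta_{\min}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\sign}{sign}

\title{Ridge Regression Learns Tree-Like Ising Networks\\ from an Optimal Number of Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structure learning of an Ising model with $N$ spins from $M$ samples is studied for the $\ell_2$-regularized linear estimator. Using the replica method, Meng, Obuchi and Kabashima predicted that a tree-like network is perfectly identified by unregularized regression when $M/N>1$, and by a two-stage ridge estimator at any fixed $M/N>0$. We prove that logarithmically many samples replace these extensive requirements. Let the degrees be at most $c$, and let the couplings satisfy $\tm\le|\tanh J^*_{ij}|\le\theta$ with $(c-1)\theta\le\rho<1$. If the girth exceeds a multiple of $\log(2\theta/\tm)$, the two-stage estimator identifies the entire network from $M=\mathcal O(\tm^{-2}\log N)$ samples. This order is optimal among all methods, and the constant does not depend on the degree. Without regularization, $M-N=\mathcal O(\tm^{-2}\log N)$ is enough, while $M-N=o(\log N)$ is not. The main tool is a uniform error bound for all coupling estimates, valid for every regularization coefficient. We also solve the regularization bias exactly on arbitrary trees. Finally, for random regular graphs with random signs, $\mathcal O(\log N)$ samples identify all but a bounded number of neighborhoods in the whole paramagnetic phase $(c-1)\theta^2<1$.
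\end{abstract}

\section{Introduction}
Binary data from neural recordings, gene expression and protein families are often described by an Ising model, whose network then has to be inferred from samples \cite{NZB}. For a sparse network on $N$ spins, a number of samples logarithmic in $N$ is necessary \cite{SW}. It is also sufficient for methods that use the conditional distributions of the model, such as logistic regression \cite{RWL}, conditional independence tests \cite{ATHW} and interaction screening \cite{VMLC}.

Linear regression is simpler than these methods, but its inference model does not contain the model generating the data. Loh and Wainwright \cite{LW} showed that it nevertheless has the correct support on trees. Meng, Obuchi and Kabashima \cite{MOK} analyzed its $\ell_2$-regularized (ridge) version on tree-like graphs with $M=\alpha N$ samples. Their two theorems concern the mean estimates given by a replica calculation: these vanish outside the true neighborhood when there is no regularization, and otherwise decay at least exponentially with the distance. They concluded that pruned least squares succeeds for $\alpha>1$, and that ridge regression followed by a second, unregularized regression succeeds for every $\alpha>0$. The link between the mean estimates and the actual estimator rests on an ansatz and on replica symmetry.

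Later work turned to the $\ell_1$ penalty \cite{MOK2,MOK3}. For degree $c$ and uniform $\theta=\tanh J^*_{ij}$ with $(c-1)\theta<1$, the Lasso guarantee of \cite{MOK3} requires order $\max\{c^3,c\,\theta^{-2}\}\log N$ samples, and its derivation uses the tree formula for the correlations. Ridge screening followed by refitting has been analyzed for correctly specified linear models with elliptical designs \cite{WL,WDL}, and entrywise ridge bounds for block-dependent designs appear in \cite{LS}. Local laws for sample covariance matrices with dependent coordinates \cite{FMPW,MM} address the proportional regime, but their errors carry a small power of $N$. To our knowledge, none of these results reaches $M\asymp\log N$ or $M-N\asymp\log N$ for the estimators of \cite{MOK}.

In this paper we show that those estimators succeed as soon as
\[
\max\Big\{M-N,\ \frac{\lambda M}{1+\lambda}\Big\}\ \gtrsim\ \tm^{-2}\log N ,
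\]
where $\lambda\ge0$ is the regularization coefficient and $\tm$ measures the weakest coupling (Theorem \ref{th:main}). The result holds for all spins simultaneously, for nonuniform couplings of arbitrary signs with $(c-1)\theta\le\rho<1$, and on graphs of finite girth. It improves the Lasso bound above by a factor of at least order $c$, although the ridge penalty does not favor sparsity. The larger region $(c-1)\theta^2<1$, considered in \cite{MOK} for random signs, is treated by a separate argument (Theorem \ref{th:sg}).

Section \ref{sec:problem} introduces the estimators and the assumptions. Section \ref{sec:analysis} determines the error and the bias of the ridge estimates. Section \ref{sec:structure} gives the recovery theorems and the lower bounds, and Section \ref{sec:summary} discusses what remains open. The proofs are in the appendices.

\section{Inverse Ising Problem}\label{sec:problem}
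The teacher is the zero-field model
\[
P(s)\propto\exp\Big(\sum_{i<j}J^*_{ij}s_is_j\Big),\qquad s\in\{\pm1\}^V,\quad V=\{1,\dots,N\},\quad N\ge2,
\]
with correlation matrix $C=\E[ss^T]$. Its graph consists of the pairs with $J^*_{ij}\neq0$. Independent samples $s^1,\dots,s^M$ form the rows of a matrix $X$, whose columns are denoted by $x_1,\dots,x_N$.

\subsection{Linear Estimator}
For each center spin $i$, the estimator of \cite{MOK} is
\[
(\hat J_{ij})_{j\ne i}=\arg\min_J\Big\{\Big\|x_i-\sum_{j\ne i}J_jx_j\Big\|^2+\Lambda\|J\|^2\Big\},\qquad\Lambda=\lambda N .
\]
With $G=(X^TX+\Lambda I)^{-1}$, block inversion gives $\hat J_{ij}=-G_{ij}/G_{ii}$. We also use the observable quantities
\[
W=I-XGX^T,\qquad \hat k=\tr W,\qquad \hat\tau=\Lambda/\hat k .
\]
The number $\hat k$ of residual degrees of freedom always satisfies
\begin{equation}\label{eq:Meff}
M\ \ge\ \hat k\ \ge\ \Me:=\max\Big\{M-N,\ \frac{\lambda M}{1+\lambda}\Big\}.
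\end{equation}
Indeed, $0\preceq W\preceq I$ and $I-W$ has rank at most $N$. For $\lambda>0$, the second lower bound is Jensen's inequality for $W=\Lambda(XX^T+\Lambda I)^{-1}$, since $\tr XX^T=MN$.

\subsection{Problem Setup}
Put $t_{ij}=\tanh J^*_{ij}$. Throughout, the degrees are at most $c$, where $c\ge3$, and $0<\tm\le|t_{ij}|\le\theta<1$ on the edges. Except in Theorems \ref{th:tree} and \ref{th:sg}, we assume
\begin{equation}\label{eq:U}
(c-1)\theta\le\rho\qquad\text{for a fixed }\rho\in[1/2,1).
\end{equation}
As $\rho$ varies, this covers the paramagnetic phase of the ferromagnet on a regular tree, which is the region studied in \cite{MOK3}. The degree may grow with $N$. The letters $A$ and $a$ denote large and small positive constants. Unless stated otherwise, these and the constants in $\lesssim$, $\asymp$ and $\mathcal O(\cdot)$ depend only on $\rho$. For a matrix, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_\infty$ is the largest absolute row sum.

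\section{Cavity Analysis}\label{sec:analysis}
The difficulty is that the columns of $X$ are dependent, so removing one column does not make it independent of the remaining regression. We first explain how this is overcome, and then describe the estimates.

\subsection{Decomposition for Handling Cavity Fields}
Let $\E_S$ denote the conditional expectation given the spins outside $S$, and write $\E_v=\E_{\{v\}}$. In place of an ansatz, we use the following exact decomposition.

\begin{lemma}\label{lem:dec}
Under \eqref{eq:U}, there are functions $f_{iv}$ of the spins such that, for every $i$,
\[
s_i=\sum_{v\in V}f_{iv}(s),\qquad \E_vf_{iv}=0,\qquad \sum_{v\in V}\sup_s|f_{iv}(s)|\lesssim1 .
\]
\end{lemma}

The proof is in Appendix A. The term $f_{iv}$ is centered noise relative to the regression from which column $v$ is removed. Each term can therefore be handled by removing a single column, and the errors are summable in $v$. Moreover, $\E[f_{iu}s_v]=0$ for $u\ne v$, so that
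\begin{equation}\label{eq:stein}
\E[f_{iv}s_v]=C_{iv}.
\end{equation}
Decompositions of this type underlie Stein's method for Glauber dynamics \cite{BN,RR}. To reach the whole region \eqref{eq:U}, we adapt the recursion over vertex classes of Chen and Feng \cite{CF}.

\subsection{Equation of State}
For $\tau\ge0$, let $\bar G(\tau)=(C+\tau I)^{-1}$ and define the mean estimates $\bar J_{ij}(\tau)=-\bar G_{ij}/\bar G_{ii}$. Equivalently, with $V'=V\setminus\{i\}$,
\begin{equation}\label{eq:mean}
(\bar J_{ij}(\tau))_{j\in V'}=(C_{V'V'}+\tau I)^{-1}C_{V'i}.
\end{equation}
Set $\tau_*=0$ if $\lambda=0$. Otherwise let $\tau_*$ be the unique positive solution of
\begin{equation}\label{eq:eos}
\Lambda/\tau+\tr C(C+\tau I)^{-1}=M .
\end{equation}
Under the substitution $\tau=2\lambda/\kappa$, these are the finite-$N$ forms of the replica equations for $\bar J$ and $\kappa$ in \cite{MOK}.

\begin{theorem}\label{th:law}
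Assume \eqref{eq:U}. There is $A=A(\rho)$ such that the following holds for all $\lambda\ge0$ and $\varepsilon\in(0,1/2)$. If the girth is at least $A$ and $\Me\ge A\log(N/\varepsilon)$, then with probability at least $1-\varepsilon$ the matrix $G$ exists and
\[
\max_{i\ne j}\big|\hat J_{ij}-\bar J_{ij}(\tau)\big|\le\frac{A}{1+\tau}\sqrt{\frac{\log(N/\varepsilon)}{\Me}}
\qquad\text{for both }\tau=\hat\tau\text{ and }\tau=\tau_* .
\]
\end{theorem}

The proof is in Appendix C. The factor $(1+\tau)^{-1}$ is essential. When $M\ll N$ and $\lambda$ is fixed, even the estimates of true couplings shrink by a factor of order $M/N$. Theorem \ref{th:law} shows that the noise shrinks by the same factor.

\subsection{Exact Nearest-Neighbor Effect}
On a tree, \eqref{eq:mean} can be solved explicitly. Root the tree at the center $i$, let $p(j)$ be the parent of $j$, and write $t_j=t_{p(j)j}$. Starting from the leaves, define
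\begin{equation}\label{eq:rec}
b_j=\sum_{l:\,p(l)=j}\frac{t_l(t_l-\delta_l)}{1-t_l^2},\qquad
\delta_j=\frac{\tau t_j}{\tau+(1-t_j^2)(1+\tau b_j)} .
\end{equation}

\begin{theorem}\label{th:tree}
On any finite tree, with arbitrary couplings and $\tau\ge0$, we have $b_j\ge0$, $0\le\delta_j/t_j<1$, and
\[
\bar J_{ij}(\tau)=
\begin{cases}
\dfrac{t_j}{(1+b_i)\,[\tau+(1-t_j^2)(1+\tau b_j)]},&p(j)=i,\\[2ex]
\delta_j\,\bar J_{i\,p(j)}(\tau),&p(j)\ne i .
\end{cases}
\]
Consider in particular the $c$-regular tree of depth $d$, with $|t_j|=\theta$ and $\tau>0$. For fixed $j$ and $d\to\infty$, $|\delta_j|$ converges to the smaller root $\delta_*$ of
\begin{equation}\label{eq:rate}
(c-1)\delta+\frac1\delta=(c-1)\theta+\frac1\theta+\frac{1-\theta^2}{\tau\theta}.
\end{equation}
This root satisfies $\delta_*<\tau\theta/(\tau+1-\theta^2)$ and $(c-1)\delta_*^2<1$ for every $\theta\in(0,1)$.
\end{theorem}

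The proof is in Appendix D. The case $\tau=0$ is Theorem 1 of \cite{MOK}. Their Theorem 2 bounds the decay factor, for uniform couplings, by $\tau\theta/(\tau+1-\theta^2)$, which is the value of \eqref{eq:rec} at a leaf. The exact factor is strictly smaller, and it makes the squared biases summable over the generations at every temperature.

\section{Structure Learning and Two-Stage Estimator}\label{sec:structure}
We use the two-stage estimator of \cite{MOK} with the thresholds
\begin{equation}\label{eq:K}
K_1=\frac{\tm}{32(1+\hat\tau)},\qquad K_2=\frac{\tm}{8}.
\end{equation}
The first stage selects $S_i=\{j\neq i:|\hat J_{ij}|>K_1\}$. The second stage regresses $x_i$ on $(x_j)_{j\in S_i}$ without regularization, using the same data. It returns the indices and signs of the coefficients whose magnitude exceeds $K_2$. The following is our main result.

\begin{theorem}\label{th:main}
Assume \eqref{eq:U}. There is $A=A(\rho)$ such that, for all $\lambda\ge0$ and $\varepsilon\in(0,1/2)$, if
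\[
\mathrm{girth}\ge A\log\frac{2\theta}{\tm}
\qquad\text{and}\qquad
\max\Big\{M-N,\frac{\lambda M}{1+\lambda}\Big\}\ge\frac{A}{\tm^2}\log\frac N\varepsilon,
\]
then with probability at least $1-\varepsilon$ the two-stage estimator returns the exact signed neighborhood of every spin. On this event $|S_i|\le A/\tm$ for all $i$. If $\lambda=0$, the first stage is already exact.
\end{theorem}

The proof is in Appendix E. For couplings of comparable strength, the required girth is independent of both $N$ and $c$. The next theorem shows that the logarithm is needed in both sample requirements. Part (a) is the standard information-theoretic bound (cf.\ \cite{SW}).

\begin{theorem}\label{th:lower}
(a) Suppose that a method identifies, with probability at least $1/2$, every teacher having a single edge with $t_{ij}=\tm$. Then $M\tm^2\ge\frac12\log\binom N2-\log2$.

(b) Consider any sequence of teachers satisfying \eqref{eq:U} on triangle-free graphs with at least one edge. Let $\lambda=0$ and $0\le M-N=o(\log N)$, and fix any threshold. The probability that $G$ exists and that pruning $\hat J$ at this threshold gives all neighborhoods tends to zero.
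\end{theorem}

The proof is in Appendix F. When the signs are random, the paramagnetic phase extends to $(c-1)\theta^2<1$. Absolute correlations need not be summable there, and Lemma \ref{lem:dec} is not available. Logarithmically many samples still suffice.

\begin{theorem}\label{th:sg}
Fix $c\ge3$, $\gamma>0$ and $0<\tm\le\theta$ with $(c-1)\theta^2<1$. Take a uniformly random $c$-regular graph, any magnitudes $|t_{ij}|\in[\tm,\theta]$, and then independent uniform signs. There is $A=A(c,\theta,\tm,\gamma)$ with the following property. If $M\ge A\log N$ and $\Me\ge\gamma M$, the number of spins whose signed neighborhood is misidentified by the two-stage estimator is bounded in probability as $N\to\infty$.
\end{theorem}

The proof is in Appendix G. The condition on $\Me$ holds for every fixed $\lambda>0$. In particular, a randomly chosen center spin is recovered perfectly with probability tending to one, which \cite{MOK} predicted for $M=\alpha N$.

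\section{Summary and Discussion}\label{sec:summary}
We have shown that neither the model mismatch nor the absence of a sparsity penalty changes the order of the sample complexity under the conditions of Theorem \ref{th:main}. The relevant quantity is the number of residual degrees of freedom, which only needs to be of order $\tm^{-2}\log N$.

Several questions remain. We have not optimized the constants. Outside \eqref{eq:U}, our result allows a bounded number of exceptional spins and does not reach $M-N\asymp\log N$ at $\lambda=0$. External fields and Erd\H{o}s--R\'enyi graphs with fixed coupling strength are not covered by the recovery theorems.

\appendix
\section*{Appendices}

\subsection*{Appendix A\quad Estimates for the Teacher and Proof of Lemma \ref{lem:dec}}
Assume \eqref{eq:U}. Then $\theta\le1/2$, $c\theta\le3/2$ and $\sum_j|J^*_{ij}|\le2$. Let $\osc_uF$ be the largest change of a function $F$ under a flip of $s_u$. Let $\Psi_{vu}$ be the sum of $\theta^{\rm length}$ over the self-avoiding paths from $v$ to $u$, including the trivial path. The matrix $\Psi$ is symmetric, with row sums at most $\chi=1+\frac{3\rho}{2(1-\rho)}$. Choose $c_0=c_0(\rho)$ so that $c\tanh^{-1}\theta\le(1+\rho)/2$ whenever $c\ge c_0$.

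\paragraph{Influences.}
On any subgraph and with arbitrary external fields,
\begin{equation}\label{eq:infl}
\big|\E[F\mid s_v=1]-\E[F\mid s_v=-1]\big|\le\sum_u\Psi_{vu}\osc_uF .
\end{equation}
This self-avoiding-walk bound (cf.\ \cite{Weitz,CF}) follows by induction on the number of vertices. Changing the argument $s_v$ of $F$ costs $\osc_vF$. Next switch the fields exerted by $v$ on its neighbors, one neighbor $w$ at a time. A switch changes $P(s_w=1)$ by at most $\theta$ and preserves the conditional laws given $s_w$. Its cost is thus at most $\theta$ times the bound for $w$ in the graph without $v$. Summing proves \eqref{eq:infl}.

It follows that
\begin{equation}\label{eq:infl2}
|\Cov(F,s_v)|\le\tfrac12\sum_u\Psi_{vu}\osc_uF,\qquad
\osc_v\E_SF\le\sum_{u\in S\cup\{v\}}\Psi_{vu}\osc_uF\quad(v\notin S).
\end{equation}
In particular $|C_{uv}|\le\Psi_{uv}$. The Doob martingale of $y\cdot s$ has increments of range at most $2(\Psi|y|)_v$. Hence, under any conditioning on spins, the centered variable $y\cdot s$ has sub-Gaussian norm $\mathcal O(\|y\|)$.

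\paragraph{Lower bound on covariances.}
Condition on the spins outside a set $B$, and put $\xi_v=s_v-\E_vs_v$ for $v\in B$. Then $\E[\xi_vs_w]=0$ for $w\ne v$, while $\E[\xi_vs_v]=\E\xi_v^2\ge\cosh^{-2}(c\tanh^{-1}\theta)$. For $w\neq v$, the function $\E_ws_w$ is affine in $s_v$ with slope at most $|t_{vw}|$ in magnitude, so $|\E\xi_v\xi_w|\le|t_{vw}|$. Thus $\E(y\cdot\xi)^2\le(1+c\theta)\|y\|^2$. Applying Cauchy--Schwarz to $\Cov(y\cdot s,y\cdot\xi)$ gives
\begin{equation}\label{eq:low}
\Cov(s_B\mid s_{V\setminus B})\succeq\sigma I,\qquad \sigma=\frac{\cosh^{-4}(c\tanh^{-1}\theta)}{1+c\theta}.
\end{equation}
This bound does not require \eqref{eq:U}. Under \eqref{eq:U} we have $\sigma\gtrsim1$ and $\sigma I\preceq C\preceq\chi I$.

\paragraph{Quadratic forms.}
For a fixed matrix $Y$ and $L\ge1$, with probability at least $1-2e^{-L}$,
\begin{equation}\label{eq:HW}
|s^TYs-\tr CY|\lesssim\|Y\|_F\sqrt L+\|Y\|L .
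\end{equation}
For $c\ge c_0$ this is \cite[eq.\ (2.7)]{AKPS}, which applies to zero-field models with $\max_i\sum_j|J^*_{ij}|$ bounded away from one from below. For $c<c_0$ it suffices to prove approximate tensorization, $\Ent F\lesssim\sum_v\E\Ent_vF$ for $F\ge0$. For centered vectors in $[-1,1]^N$, this implies convex concentration \cite[Prop.\ 5.4]{AKPS}, and hence \eqref{eq:HW} \cite{Ad}, with dimension-free constants.

We follow \cite[Sec.\ 2]{CLV}. Suppose that, under every conditioning, a distribution has marginals bounded below and an influence matrix with bounded largest eigenvalue. It is proved there that, for fixed $\nu>0$ and large $N$, $\Ent F$ is at most a constant times the average of $\E\Ent_SF$ over the sets $S$ of size $\lceil\nu N\rceil$. The constant depends only on $\nu$ and the two bounds. Both hypotheses hold here, the second by \eqref{eq:infl}. The conditional law on $S$ is a product over the components $U$ of $S$. On each of them, comparison with the uniform law gives $\E\Ent_UF\le e^{A|U|}\sum_{v\in U}\E\Ent_vF$. A given vertex lies in a component of size $n$ with probability at most $(2ec\nu)^n$, so a small $\nu$ gives approximate tensorization. For bounded $N$, the comparison with the uniform law suffices.

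\paragraph{Proof of Lemma \ref{lem:dec}.}
Put $|F|_S=\sum_{u\in S}\osc_uF$. Let $\mathcal A(S)$ be the least constant such that, for every $F$, we can write $F-\E_SF=\sum_vf_v$ with $\E_vf_v=0$ and $\sum_v\sup|f_v|\le\mathcal A(S)|F|_S$. We must show that $\mathcal A(V)\lesssim1$.

Suppose that $S_1,\dots,S_q\subset S$ contain each vertex at most $n$ times, and that $P=q^{-1}\sum_l\E_{S_l}$ satisfies $|PF|_S\le(1-\nu)|F|_S$ for all $F$. Then $P^mF\to\E_SF$, and
\[
F-\E_SF=\frac1q\sum_{m\ge0}\sum_l\big(P^mF-\E_{S_l}P^mF\big).
\]
Consequently,
\begin{equation}\label{eq:avg}
\mathcal A(S)\le\frac n{q\nu}\max_l\mathcal A(S_l).
\end{equation}

\textbf{Case 1: $c\ge c_0$.} Take the $S_l$ to be all singletons, for which $\mathcal A\le1$. Since $|\E_vF|_V\le|F|_V-(1-c\theta)\osc_vF$, we may take $n=1$ and $q\nu=1-c\theta\ge(1-\rho)/2$.

\textbf{Case 2: $c<c_0$.} Let $q_0=\lceil2\chi\rceil$. Color $V$ with $\mathcal O(1)$ colors so that distinct vertices within distance $q_0$ have different colors.

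First let $|S|\le q_0$. One sweep of the operators $\E_v$, $v\in S$, reaches each configuration on $S$ with probability at least $(1+e^4)^{-q_0}$. It therefore contracts the range of $F$ over $s_S$ by a fixed factor. This range is initially at most $|F|_S$, is not increased by any step, and bounds the increment of that step. Telescoping repeated sweeps gives $\mathcal A(S)\lesssim1$.

Next let $S$ be a union of at most $q_0$ color classes. Its components $S_1,\dots,S_q$ have at most $q_0$ vertices, because a connected set of $q_0+1$ vertices uses $q_0+1$ colors. They satisfy $|\E_{S_l}F|_S\le|F|_S-|F|_{S_l}$. Thus \eqref{eq:avg} applies with $n=q\nu=1$, and $\mathcal A(S)\lesssim1$.

Finally let $S$ be a union of $q>q_0$ classes $V_l$, and put $S_l=S\setminus V_l$. By \eqref{eq:infl2},
\[
|PF|_S\le\frac1q\sum_l\sum_{v\in V_l}\sum_{u\in S}\Psi_{vu}\osc_uF\le\frac\chi q|F|_S\le\frac12|F|_S .
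\]
Hence $\mathcal A(S)\le2\max_l\mathcal A(S_l)$. Induction on the bounded number of colors finishes the proof. \qed

\subsection*{Appendix B\quad Inverse Correlation Matrix}
Define the Bethe Hessian $H$ by
\[
H_{ii}=1+\sum_j\frac{t_{ij}^2}{1-t_{ij}^2},\qquad H_{ij}=-\frac{t_{ij}}{1-t_{ij}^2}\quad(i\ne j).
\]
On a rooted tree, the root spin and the variables $s_j-t_js_{p(j)}$ are uncorrelated, with variances $1$ and $1-t_j^2$. Let $\Delta$ be the diagonal matrix of these variances, and let $Q$ have the entries $Q_{j\,p(j)}=t_j$ and zeros elsewhere. We obtain the well-known identity
\begin{equation}\label{eq:tree}
C^{-1}=(I-Q)^T\Delta^{-1}(I-Q)=H\qquad\text{on a tree}.
\end{equation}
The next lemma controls the effect of loops.

\begin{lemma}\label{lem:pop}
Assume \eqref{eq:U} and let the girth be at least $g$, where $g\ge A$. Put $\eta=e^{-ag}$. Uniformly in $\tau\ge0$:
\begin{enumerate}
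\item[(a)] $\|\bar G\|_\infty\lesssim(1+\tau)^{-1}$, $\sum_{j\ne i}|\bar J_{ij}|\lesssim(1+\tau)^{-1}$, and $\|C_{SS}^{-1}\|_\infty\lesssim1$ for all $S\subset V$.
\item[(b)] $|(HC)_{ij}|\lesssim\theta\eta$ for $i\ne j$, and $|\bar J_{ij}(0)|\lesssim\theta\eta$ on non-edges.
\item[(c)] On edges, $(1+\tau)\sign(t_{ij})\bar J_{ij}(\tau)\ge\tm/12-\mathcal O(\theta\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the norm $\|Y\|_*=\max\{\|Y\|_\infty,\|Y^T\|_\infty,\theta^{-1}\max_{i\ne j}|Y_{ij}|\}$, which satisfies $\|YY'\|_*\le2\|Y\|_*\|Y'\|_*$. The part $\Psi^{\ge n}$ of $\Psi$ due to paths of length at least $n$ has $\|\Psi^{\ge n}\|_*\lesssim\rho^n$. Also $\|H\|_*\lesssim1$. Let $R=\lfloor(g-2)/4\rfloor$. Define $C^R_{uj}$ as the product of the $t$'s along the shortest path from $u$ to $j$ if its length is at most $R$, and as zero otherwise.

Suppose that the distance is at most $R$, and let $B$ be the ball of radius $2R$ around $u$, which induces a tree. Then
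\[
C_{uj}=\E\Cov(s_u,s_j\mid s_{V\setminus B})+\Cov(\E_Bs_u,s_j).
\]
By \eqref{eq:infl2}, the last term is at most $(\Psi^{\ge R}\Psi)_{uj}$ in magnitude. For the first term, root $B$ at $u$, and let $m_w$ be the magnetization of $w$ in its own subtree under the boundary fields. Subadditivity of $\tanh$ gives $|m_w|\le\theta\sum_{p(l)=w}|m_l|$, so $|m_w|\le2\rho^R$ at depths up to $R$. The conditional covariance equals
\[
(1-m_u^2)\prod_w\frac{t_w(1-m_w^2)}{1-t_w^2m_w^2}=C^R_{uj}\,\big(1+\mathcal O(\rho^R)\big),
\]
where $w\neq u$ runs over the path to $j$. At distances above $R$ we use $|C_{uj}|\le\Psi^{\ge R}_{uj}$. Together these give $\|C-C^R\|_*\lesssim\rho^R$.

By \eqref{eq:tree}, $HC^R-I$ vanishes at distances below $R$. Its other entries are bounded by those of $|H|\Psi^{\ge R-1}$. Hence $\|HC-I\|_*\lesssim\rho^R$. For $\Theta=C^{-1}=(HC)^{-1}H$, a Neumann series then gives $\|\Theta-H\|_*\lesssim\rho^R$. Since $\Theta_{ii}\ge1$, this proves (b).

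We have $H_{ii}\le2$ and
\begin{equation}\label{eq:dom}
H_{ii}-\sum_{j\ne i}|H_{ij}|=1-\sum_j\frac{|t_{ij}|}{1+|t_{ij}|}\ge\frac{1-\rho}2 .
\end{equation}
For large $g$, therefore, $\Theta_{ii}\le3$ and $\Theta$ is diagonally dominant with margin $(1-\rho)/4$. The inverse of a matrix with margin $\nu$ has $\|\cdot\|_\infty\le1/\nu$. Applied to $\Theta_{S^cS^c}$, this bounds $C_{SS}^{-1}=\Theta_{SS}-\Theta_{SS^c}\Theta_{S^cS^c}^{-1}\Theta_{S^cS}$. It also gives $\|P\|_\infty\lesssim(1+\tau)^{-1}$ for $P=(I+\tau\Theta)^{-1}$. Now $\bar G=\Theta P$ and $\tau\bar G=I-P$, so the off-diagonal row sums of $\bar G$ are $\mathcal O((1+\tau)^{-2})$. Jensen's inequality, applied to the spectral measures of $C$ and $\Theta$, gives
\begin{equation}\label{eq:diag}
1\le(1+\tau)\bar G_{ii}\le3 .
\end{equation}
This proves (a).

For $i\neq j$ we have $(1+\tau\Theta_{ii})P_{ij}=-\tau\sum_{w\ne i}\Theta_{iw}P_{wj}$. Hence $\|P\|_*\lesssim(1+\tau)^{-1}$, and the same holds for $P_H=(I+\tau H)^{-1}$. The difference $\bar G-HP_H=P(\Theta-H)P_H$ thus has off-diagonal entries $\mathcal O(\theta\rho^R(1+\tau)^{-2})$. Put $D=I+\tau\,{\rm diag}H$ and $\Gamma={\rm diag}H-H$. On an edge,
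\[
-(HP_H)_{ij}=\sum_{n\ge1}\big[(\tau D^{-1}\Gamma)^{n-1}D^{-1}\Gamma D^{-1}\big]_{ij}.
\]
The first term has magnitude at least $\tm/(4(1+\tau)^2)$. All terms with $n\le g-2$ have the sign of $t_{ij}$, because a closed walk shorter than the girth crosses every edge an even number of times. By \eqref{eq:dom}, $\|\tau D^{-1}\Gamma\|_\infty\le1-(1-\rho)/4$, so the remaining terms total $\mathcal O(\theta\eta(1+\tau)^{-2})$. Dividing by $\bar G_{ii}$ and using \eqref{eq:diag} proves (c).
\end{proof}

\subsection*{Appendix C\quad Proof of Theorem \ref{th:law}}
Put $L=\log(N/\varepsilon)$ and $\zeta=\sqrt{L/\Me}$, which we may assume to be small. We use polynomially many (in $N$) probabilistic estimates. Each fails with probability at most $e^{-A'L}$, where $A'$ can be made arbitrarily large by adjusting constants. We work on their intersection.

For $B\subset V$, define the symmetric matrix $W^{(B)}$ by
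\[
y^TW^{(B)}y=\min_J\{\|y-X_{V\setminus B}J\|^2+\Lambda\|J\|^2\},
\]
where $X_S$ consists of the columns in $S$. This definition needs no invertibility, and $W^{(\emptyset)}=W$. The matrix $W^{(B)}$ depends only on the columns outside $B$, satisfies $0\preceq W^{(B)}\preceq I$, and increases with $B$. Each added index changes it by a matrix of rank at most one, so
\[
\hat k\le\tr W^{(B)}\le\hat k+|B| .
\]
Let $G^{(B)}$ be the analogue of $G$ without the columns in $B$, padded with zeros. Block inversion gives
\begin{align}
G_{BB}&=(\Lambda I+X_B^TW^{(B)}X_B)^{-1},\label{eq:schur}\\
XGe_j&=XG^{(v)}e_j+G_{vj}W^{(v)}x_v .\label{eq:col}
\end{align}

We use the following consequences of the Hoeffding and Hanson--Wright inequalities \cite{RV}, always conditionally on the columns that have not been removed. Let $(y_\mu,y'_\mu)$ be independent pairs of centered variables bounded by a constant. Let $z$ and $0\preceq Y\preceq I$ be fixed, with $\tr Y\ge L$. Then
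\begin{equation}\label{eq:conc}
|y^Tz|\lesssim\sqrt L\,\|z\|,\qquad\Big|y^TYy'-\sum_\mu Y_{\mu\mu}\E y_\mu y'_\mu\Big|\lesssim\sqrt{L\tr Y}.
\end{equation}
Write $\mathbf f_{iv}=(f_{iv}(s^\mu))_{\mu\le M}$ and $a_{iv}=\sup|f_{iv}|$.

\paragraph{Step 1: upper bound on the residuals.}
Given the columns outside $\{u,v\}$, the entries of $\mathbf f_{vu}$ are independent and centered. By Lemma \ref{lem:dec}, monotonicity and \eqref{eq:conc},
\begin{equation}\label{eq:up}
(x_v^TW^{(v)}x_v)^{1/2}\le\sum_u\big(\mathbf f_{vu}^TW^{(\{u,v\})}\mathbf f_{vu}\big)^{1/2}\lesssim\sum_ua_{vu}\,\hat k^{1/2}\lesssim\hat k^{1/2}.
\end{equation}

\paragraph{Step 2: lower bound on blocks.}
The use of blocks is in the spirit of \cite{RV2}. Condition on the columns outside $B$, and put $w=\tr W^{(B)}$. We claim that, if $|B|\le aw$, then
\begin{equation}\label{eq:block}
X_B^TW^{(B)}X_B\succeq\tfrac14\sigma wI\quad\text{with probability at least }1-2e^{-aw}.
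\end{equation}
Write $X_B=m+\Xi$, where $m$ is the conditional mean. Let $\Pi$ project onto the orthogonal complement of the columns of $(W^{(B)})^{1/2}m$, and put $Y=(W^{(B)})^{1/2}\Pi(W^{(B)})^{1/2}$. Then $Ym=0$, $\tr Y\ge w-|B|\ge w/2$, and $X_B^TW^{(B)}X_B\succeq\Xi^TY\Xi$. By \eqref{eq:low}, the mean of the last matrix is at least $\sigma wI/2$. The rows of $\Xi$ are independent and sub-Gaussian by Appendix A. For a unit vector $y$, Hanson--Wright thus bounds by $2e^{-a'w}$ the probability that $y^T\Xi^TY\Xi y$ deviates from its mean by $\sigma w/8$, where $a'\gtrsim1$. A union bound over a $1/4$-net of size $9^{|B|}$ proves the claim.

Apply \eqref{eq:block} to all intervals $B$ of indices. For singletons it shows that $G$ exists also when $\lambda=0$, and together with \eqref{eq:up} it gives $G_{vv}\asymp(\Lambda+\hat k)^{-1}$. Now partition $V$ into $\mathcal O(1+N/\hat k)$ intervals of length at most $a\hat k$. Since $G$ is positive definite,
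\begin{equation}\label{eq:op}
\|G\|\le\sum_B\|G_{BB}\|\lesssim\frac{1+N/\hat k}{\Lambda+\hat k}\lesssim\frac{1+\tr G}{\Me}.
\end{equation}

\paragraph{Step 3: the samples have nearly equal weights.}
We claim that
\begin{equation}\label{eq:lev}
\sum_\mu|W_{\mu\mu}-\hat k/M|\lesssim\zeta\hat k .
\end{equation}
If $M\ge N^2$, the left side is at most $2(M-\hat k)\le2N\le2\sqrt M$, and $\hat k\ge M/2$, so the claim holds.

Otherwise, let $G_\mu$ be $G$ with sample $\mu$ omitted. Steps 1 and 2 give \eqref{eq:op} for each $G_\mu$, since $\Me$ decreases by at most one. The matrix $G_\mu$ is independent of $s^\mu$. Using \eqref{eq:HW}, the inequality $\|G_\mu\|_F^2\le\|G_\mu\|\tr G_\mu$, and $C\succeq\sigma I$, we obtain
\[
1/W_{\mu\mu}=1+(s^\mu)^TG_\mu s^\mu=(1+\tr CG_\mu)(1+\mathcal O(\zeta)).
\]
The difference $G_\mu-G$ has rank one and lies between $0$ and $G_\mu$. Hence $0\le\tr C(G_\mu-G)\le\chi\|G_\mu\|$, and $G_\mu$ can be replaced by $G$ on the right. All $W_{\mu\mu}$ therefore agree up to a factor $1+\mathcal O(\zeta)$, which proves \eqref{eq:lev}.

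\paragraph{Step 4: the cavity equation.}
By Lemma \ref{lem:dec} and \eqref{eq:col},
\begin{equation}\label{eq:split}
(I-\Lambda G)_{ij}=x_i^TXGe_j=\sum_v\mathbf f_{iv}^TXG^{(v)}e_j+\sum_v\big(\mathbf f_{iv}^TW^{(v)}x_v\big)G_{vj}.
\end{equation}
We have $|G_{vj}|\lesssim(\Lambda+\hat k)^{-1}$ and $XGe_j=G_{jj}W^{(j)}x_j$. Thus \eqref{eq:col} and \eqref{eq:up} give $\|XG^{(v)}e_j\|\lesssim\hat k^{1/2}/(\Lambda+\hat k)$. This vector does not depend on column $v$. By \eqref{eq:conc}, the first sum in \eqref{eq:split} is $\mathcal O(\zeta/(1+\hat\tau))$.

For the second sum, write $x_v=m_v+\xi_v$, where $m_v$ is the conditional mean given the other columns. From \eqref{eq:conc} and \eqref{eq:up} we get $\|W^{(v)}m_v\|\lesssim\hat k^{1/2}$. With $\phi_{iv}=\E_v[f_{iv}s_v]$, both parts of \eqref{eq:conc} now give
\[
\mathbf f_{iv}^TW^{(v)}x_v=\sum_\mu W^{(v)}_{\mu\mu}\phi_{iv}(s^\mu)+\mathcal O(a_{iv}\zeta\hat k).
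\]
Here $|\phi_{iv}|\le a_{iv}$, and $W^{(v)}-W\succeq0$ has trace at most one. By \eqref{eq:lev}, the weights can be replaced by $\hat k/M$ within the same error. Hoeffding's inequality and \eqref{eq:stein} then show that the right side is $\hat kC_{iv}+\mathcal O(a_{iv}\zeta\hat k)$. Substituting in \eqref{eq:split}, we obtain, entrywise,
\[
(C+\hat\tau I)\,\hat kG=I+\mathcal O\big(\zeta/(1+\hat\tau)\big).
\]
The girth has not been used so far. Lemma \ref{lem:pop}(a) now yields
\begin{equation}\label{eq:G}
\hat kG_{ij}=\bar G_{ij}(\hat\tau)+\mathcal O\big(\zeta/(1+\hat\tau)^2\big).
\end{equation}
Dividing by the diagonal entry and using \eqref{eq:diag} proves the theorem for $\tau=\hat\tau$.

\paragraph{Step 5: the equation of state.}
If $\lambda=0$, then $\hat\tau=\tau_*=0$. Otherwise let $\Phi(\tau)$ be the left side of \eqref{eq:eos}. Inserting \eqref{eq:G} into $\hat k=M-N+\Lambda\tr G$ gives
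\[
|\Phi(\hat\tau)-M|\lesssim\zeta N\hat\tau/(1+\hat\tau)^2 .
\]
Since $-\Phi'(\tau)\gtrsim N/(1+\tau)^2$, it follows that $|\tau_*-\hat\tau|\lesssim\zeta\hat\tau$. Differentiating \eqref{eq:mean} gives $|\bar J_{ij}'(\tau)|\lesssim(1+\tau)^{-2}$, so the bound also holds at $\tau_*$. \qed

\subsection*{Appendix D\quad Proof of Theorem \ref{th:tree}}
The inequalities $b_j\ge0$ and $0\le\delta_j/t_j<1$ follow by induction from the leaves. Let $\tau>0$, and define $y_i=1$ and $y_j=\delta_jy_{p(j)}$. For $j\ne i$,
\[
[(I+\tau H)y]_j=y_{p(j)}\Big[\delta_j\Big(1+\frac\tau{1-t_j^2}+\tau b_j\Big)-\frac{\tau t_j}{1-t_j^2}\Big]=0 ,
\]
while the $i$-th entry is $1+\tau+\tau b_i$. Thus $(I+\tau H)^{-1}e_i=y/(1+\tau+\tau b_i)$. By \eqref{eq:tree}, $\tau\bar G=I-(I+\tau H)^{-1}$, and hence $\bar J_{ij}=y_j/(\tau(1+b_i))$. This is the stated formula, and the case $\tau=0$ follows by continuity.

On the regular tree, the values of $|\delta_j|$ from the leaves inward are the iterates of
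\[
\delta\mapsto\frac{\tau\theta}{\tau+1-\theta^2+\tau(c-1)\theta(\theta-\delta)},
\]
started at $\theta$. This map is strictly increasing and sends $[0,\theta]$ into $(0,\theta)$. The iterates therefore decrease strictly to a fixed point, and the first of them is $\tau\theta/(\tau+1-\theta^2)$. The fixed-point equation is \eqref{eq:rate}. Its two roots lie on opposite sides of $\theta$ and have product $1/(c-1)$. So the limit is the smaller root, and $(c-1)\delta_*^2<1$. \qed

\subsection*{Appendix E\quad Proof of Theorem \ref{th:main}}
Take $\zeta$ as in Appendix C and $\eta$ as in Lemma \ref{lem:pop}. By increasing $A$, we can make $(\zeta+\theta\eta)/\tm$ smaller than any given constant. Let $\hat C=X^TX/M$. With probability at least $1-\varepsilon$, Theorem \ref{th:law} and Hoeffding's inequality give
\[
(1+\hat\tau)|\hat J_{ij}-\bar J_{ij}(\hat\tau)|\le\tm/64,\qquad|\hat C_{ij}-C_{ij}|\lesssim\zeta\qquad\text{for all }i\neq j .
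\]
The rest of the argument is deterministic, so reusing the data causes no difficulty.

By Lemma \ref{lem:pop}(c), $(1+\hat\tau)\sign(t_{ij})\bar J_{ij}(\hat\tau)\ge\tm/16$ on edges. Thus $S=S_i$ contains every neighbor of $i$, and the corresponding estimates have the correct signs. Every $j\in S$ has $(1+\hat\tau)|\bar J_{ij}(\hat\tau)|\ge\tm/64$, so Lemma \ref{lem:pop}(a) gives $|S|\lesssim1/\tm$. If $\lambda=0$, Lemma \ref{lem:pop}(b) excludes all non-neighbors from $S$.

For the second stage, $\|\hat C_{SS}-C_{SS}\|_\infty\lesssim\zeta/\tm$ is small. By Lemma \ref{lem:pop}(a), $\hat C_{SS}$ is invertible with $\|\hat C_{SS}^{-1}\|_\infty\lesssim1$. Let $J^0_j=-H_{ij}/H_{ii}$ for $j\in S$. This vector vanishes on non-neighbors. On neighbors it has the correct sign and magnitude at least $\tm/2$. The second-stage estimate differs from $J^0$ by
\[
\hat C_{SS}^{-1}\big((H\hat C)_{ij}/H_{ii}\big)_{j\in S}.
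\]
By Lemma \ref{lem:pop}(b), every entry of this difference is $\mathcal O(\theta\eta+\zeta)$, and hence smaller than $\tm/8$. Pruning at $K_2$ is therefore exact. \qed

\subsection*{Appendix F\quad Proof of Theorem \ref{th:lower}}
(a) A single-edge teacher has density $1+\tm s_is_j$ with respect to the uniform law, so its relative entropy is at most $\tm^2$. The mutual information between a uniformly chosen edge and the data is thus at most $M\tm^2$. Fano's inequality gives the claim.

(b) Let $k=M-N$, and let $\mathcal F$ be the event that $X$ has full column rank. Choose an integer $n=o(\log N)$ with $k+2=o(n)$, and fix a set $S$ of $n$ indices. For $v\notin S$ we have $\tr W^{(S\cup\{v\})}\ge n$. The proof of \eqref{eq:block}, with the block $\{v\}$ and this matrix, gives $x_v^TW^{(S\cup\{v\})}x_v\gtrsim n$ with probability $1-o(1)$. On $\mathcal F$, this means $G^{(S)}_{vv}\lesssim1/n$.

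The event $\mathcal F$ is contained in $\{\tr W^{(\{u,v\})}\le k+2\}$, which does not depend on columns $u$ and $v$. Taking expectations in the first inequality of \eqref{eq:up} therefore gives
\[
\E\big[\mathbf 1_{\mathcal F}\,G_{vv}^{-1/2}\big]\lesssim\sqrt{k+2}=o(\sqrt n).
\]
Fix a small $\nu>0$. By Markov's inequality, on $\mathcal F$ and outside an event of probability $o(1)$, at least $N/2$ indices $v$ satisfy $G^{(S)}_{vv}\le\nu G_{vv}$.

The matrix $G-G^{(S)}$ is positive semidefinite of rank $n$, so it is the Gram matrix of vectors $y_v\in\mathbb R^n$. For the indices just found, $y_v/\sqrt{G_{vv}}$ has squared norm in $[1-\nu,1]$. The unit ball can be covered by $N^{o(1)}$ sets of diameter $\sqrt\nu$, and one of these contains three such vectors. Since there are no triangles, two of them belong to a non-adjacent pair $i,j$. For this pair,
\[
(\hat J_{ij}\hat J_{ji})^{1/2}=\frac{|G_{ij}|}{\sqrt{G_{ii}G_{jj}}}\ge1-3\nu .
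\]
Any fixed threshold below one thus produces a false positive. A threshold of at least one misses every edge at one of its endpoints, because $\hat J_{ij}\hat J_{ji}<1$ for all pairs. \qed

\subsection*{Appendix G\quad Proof of Theorem \ref{th:sg}}
In this appendix, constants depend on $c,\theta,\tm,\gamma$, and $\beta=(c-1)\theta^2<1$. Let $B_r$ be the ball of radius $r$ around $i$. The \emph{free law} on a subtree is the Ising model with only the couplings of that subtree. Call $i$ \emph{$(R,\nu)$-regular} if $B_{R+1}$ induces a tree and the law of its spins is within total variation distance $\nu$ of the free law. The theorem follows from the next two lemmas.

\begin{lemma}
For fixed $R$ and $\nu\in(0,1/2)$, the number of spins that are not $(R,\nu)$-regular is bounded in probability.
\end{lemma}

\begin{proof}
We use a cycle expansion in the manner of \cite{ALR}. Constants in this proof may also depend on $R$ and $\nu$. Put $\omega=\sum_O|O|\theta^{2|O|}$, where $O$ runs over the cycles. In the configuration model, the expected number of cycles of length $n$ is
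\[
\frac{(c-1)^n}{2n}\prod_{l=0}^{n-1}\frac{c(N-l)}{cN-1-2l}\le\frac{(c-1)^n}n .
\]
The model is simple with probability bounded below \cite{Bol}, so $\E\omega\lesssim1$. In particular, the number of balls $B_{R+1}$ that do not induce trees, which is $\mathcal O(\omega)$, is bounded in probability.

For an edge set $F$, let $t_F=\prod_{e\in F}t_e$, and let $\partial F$ be its set of odd-degree vertices. The $t_F$ are orthogonal under the random signs. The normalized partition function is $Z=\sum_{\partial F=\emptyset}t_F$. For fixed $n$, the cycles of length at most $n$ are pairwise disjoint with probability tending to one \cite{Bol}. On this event, put $Z_n=\prod_{|O|\le n}(1+t_O)$. Every term of $Z-Z_n$ is an edge-disjoint union of cycles, one of which is longer than $n$. Hence
\[
\E_{\rm signs}(Z-Z_n)^2\le e^\omega\omega/n .
\]
Also $\log Z_n\ge\sum_{|O|\le n}t_O-\mathcal O(\omega)$, and the sum has second moment at most $\omega$. Thus $1/Z_n$ is bounded in probability uniformly in $n$. Taking $n$ large shows that $1/Z$ is bounded in probability.

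Suppose that $T=B_{R+1}$ induces a tree. For $Y\subset T$, let $Z_{i,Y}$ be the sum of $t_F$ over the sets $F$ that avoid the edges of $T$ and have $\partial F=Y$. The density of $s_T$ with respect to the free law is proportional to
\[
1+\sum_{Y\ne\emptyset}\frac{Z_{i,Y}}{Z_{i,\emptyset}}\prod_{v\in Y}s_v .
\]
Each edge factor $1+t_{uv}s_us_v$ is at most two, so $Z_{i,\emptyset}\ge2^{-|T|}Z$. If $i$ is not regular, it follows that $\sum_{Y\ne\emptyset}Z_{i,Y}^2\gtrsim Z^2$.

Let $p_i$ be the sum of $\theta^{2\,\rm length}$ over the paths that join distinct vertices of $T$, use no edge of $T$, and have no interior vertex in $T$. Each $F$ with $Y\ne\emptyset$ is an edge-disjoint union of cycles and at least one such path. Therefore
\[
\E_{\rm signs}\sum_{Y\ne\emptyset}Z_{i,Y}^2\le e^\omega(e^{p_i}-1).
\]
Each such path closes to a cycle through at most $2R+2$ edges of $T$. The cycle $O$ and the center $i$ determine the path, and $O$ meets only $\mathcal O(|O|)$ balls. Hence $\sum_ip_i\lesssim\omega$. So $\sum_i\sum_{Y\ne\emptyset}Z_{i,Y}^2$ is bounded in probability, and the lemma follows.
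\end{proof}

\begin{lemma}
There are $R,\nu,A$ such that the following holds for every teacher on a $c$-regular graph with $|t_{ij}|\in[\tm,\theta]$. If $M\ge A\log N$ and $\Me\ge\gamma M$, then with probability $1-\mathcal O(1/N)$ the two-stage estimator is exact at all $(R,\nu)$-regular spins.
\end{lemma}

\begin{proof}
We choose, in this order, a small $\eta$, radii $r_0<r<R$, a small $\nu$, and a large $A$. Implied constants do not depend on these choices. Fix a regular spin $i$, put $U=B_r$, and let $C_U$ be the correlation matrix of the free law on $U$.

\emph{Step 1: estimates on the tree.} If the tree is rooted at a leaf, the matrix $Q$ in \eqref{eq:tree} has orthogonal columns, and $\|Q\|^2\le\beta$. Together with \eqref{eq:low}, this gives $\sigma I\preceq C_U\preceq(1-\sqrt\beta)^{-2}I$.

For $r'<r''\le R$, let $\pi(r',r'')$ be the expected total variation distance between the law of $s_{B_{r'}}$ given the spins outside $B_{r''}$ and the free law on $B_{r'}$. On a zero-field tree, the mutual information between a spin $s_u$ and a set of spins $s_Y$ is at most $\sum_{w\in Y}(\E s_us_w)^2$ \cite{EKPS}. The subtrees hanging from $B_{r'}$ are conditionally independent given $s_{B_{r'}}$, so their contributions to the information are subadditive. Pinsker's inequality and regularity give
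\begin{equation}\label{eq:pts}
\pi(r',r'')\le(|B_{r'}|\beta^{r''-r'})^{1/2}+\nu .
\end{equation}

Put $y=(1+\tau)(C_U+\tau I)^{-1}e_i$, extended by zero outside $U$. This is $\varphi_\tau(C_U^{-1})e_i$ with $\varphi_\tau(x)=(1+\tau)x/(1+\tau x)$. The functions $\varphi_\tau$, $\tau\ge0$, are uniformly bounded and uniformly Lipschitz on a fixed interval containing the spectrum. They are therefore within $\eta$ of polynomials of some degree $r_0=r_0(\eta)$. By \eqref{eq:tree}, $y=y'+y''$, where $y'$ is supported in $B_{r_0}$, $\|y'\|\lesssim1$ and $\|y''\|\le\eta$. Put $F=\E_U(y\cdot s)$. For large $r$ and small $\nu$, uniformly in $\tau$,
\begin{equation}\label{eq:F}
\E F^2\lesssim|B_{r_0}|\,\pi(r_0,r)+\E(y''\cdot s)^2\lesssim\eta^2 .
\end{equation}

\emph{Step 2: removing a ball.} Fix any $j\in V$, possibly $j=i$, and put $B=B_R\cup\{j\}$. Let $\E^\mu$ be the conditional expectation given the spins of sample $\mu$ outside $B$, and let $\Cov^\mu$ be the corresponding covariance. Define the positive semidefinite form
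\[
[F_1,F_2]=\sum_\mu W^{(B)}_{\mu\mu}\Cov^\mu(F_1,F_2)+\sum_{\mu,\mu'}W^{(B)}_{\mu\mu'}\,\E^\mu F_1\,\E^{\mu'}F_2 .
\]
It satisfies $[F_1,F_1]\le\sum_\mu\E^\mu F_1^2$. The conditional mean of $T=X_B^TW^{(B)}X_B$ is the matrix $\bar T_{uv}=[s_u,s_v]$, and $\bar T\succeq\sigma\gamma MI$ by \eqref{eq:low}. With probability at least $1-N^{-3}$, simultaneously for all $\tau$,
\begin{equation}\label{eq:three}
\|T-\bar T\|\le\eta M,\qquad\|\bar T_{UU}-\hat kC_U\|\le\eta M,\qquad[F,F]\lesssim\eta^2M .
\end{equation}
The first bound follows from \eqref{eq:conc} for large $A$. For the second, the norm is at most
\[
\sum_\mu\big(\|\Cov^\mu(s_U)-C_U\|+\|\E^\mu s_U\|^2\big)+|B|\,\|C_U\| .
\]
The summands are independent and bounded by $\mathcal O(|U|)$. Since $B\supset B_R$, Jensen's inequality bounds their mean by $\mathcal O(|U|\pi(r,R))$. This is small by \eqref{eq:pts}, and Hoeffding's inequality applies. The third bound follows from \eqref{eq:F} and from Hoeffding's inequality for the entries of $\sum_\mu\E^\mu[(\E_Us_U)(\E_Us_U)^T]$.

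In particular $T\succeq\frac12\sigma\gamma MI$. As this holds for every $j$, no column is a combination of the others when $\lambda=0$, and $G$ exists.

\emph{Step 3: the ridge estimates.} Take $\tau=\hat\tau$ and $z=G_{BB}e_j=(\Lambda I+T)^{-1}e_j$. Since $\hat k\asymp M$ and $T_{jj}\le M$,
\[
\|z\|\lesssim\frac1{M(1+\tau)},\qquad z^TTz=e_j^TT(\Lambda I+T)^{-2}e_j\lesssim\frac1{M(1+\tau)^2}.
\]
Write $z=z'+z''$, with $z'$ supported in $U$ and $z''$ in $B\setminus U$. By \eqref{eq:three}, the last bound also holds for $z^T\bar Tz$ and $z'^T\bar Tz'$, and hence for $z''^T\bar Tz''$. The function $z''\cdot s$ does not depend on the spins in $U$. The tower property and Cauchy--Schwarz therefore give
\[
|y^T\bar Tz''|=\big|[F,z''\cdot s]\big|\lesssim\frac\eta{1+\tau}.
\]
Combining this with \eqref{eq:three}, we find
\[
y_j=y^T(\Lambda I+T)z=\hat k\,y^T(C_U+\tau I)z'+\mathcal O\Big(\frac\eta{1+\tau}\Big)=\hat k(1+\tau)G_{ij}+\mathcal O\Big(\frac\eta{1+\tau}\Big).
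\]
Here $y_i\ge1$. For $j\ne i$, the ratio $\bar J^U_{ij}=-y_j/y_i$ is the mean estimate on the tree $U$. It is $\mathcal O((1+\tau)^{-1})$ by \eqref{eq:mean}, and it vanishes outside $U$. Thus
\[
(1+\hat\tau)\,|\hat J_{ij}-\bar J^U_{ij}(\hat\tau)|\lesssim\eta\qquad\text{for all }j\ne i .
\]

\emph{Step 4: pruning.} In Theorem \ref{th:tree}, all $b_j$ are at most $c\theta^2/(1-\theta^2)\le3$. For neighbors of $i$, this gives $(1+\tau)|\bar J^U_{ij}(\tau)|\ge\tm/16$ and $|\bar J^U_{ij}(0)|\ge\tm/4$. For small $\eta$, the set $S_i$ therefore contains all neighbors and is contained in $U$. Under the free law, regression on any such set gives exactly $\bar J^U_{ij}(0)$. For small $\nu$ and large $A$, Hoeffding's inequality gives $\|\hat C_{UU}-C_U\|\le\eta$ with probability at least $1-N^{-3}$. The second-stage estimates are then within $\mathcal O(\eta)<\tm/8$ of $\bar J^U_{ij}(0)$, and pruning at $K_2$ is exact. A union bound over $i$ and $j$ completes the proof.
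\end{proof}

\end{document}
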